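# Poles, Zeros and Robustness to Incorrect Models in Partially Observed Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed for a slightly incorrect model is known to be nearly optimal both under exact state observation and under a fixed noisy channel. The known error bounds in weak metrics, however, diverge as the sensor noise vanishes. We study when this divergence is real, for discounted problems with bounded Lipschitz costs, compact action sets and smooth sub-Gaussian additive sensor noise.

For nonlinear systems with Lipschitz transition kernels, whose state can be estimated to within a geometrically growing multiple of the noise level, we prove continuity and robustness bounds that do not depend on that level. We then consider minimal linear systems with known initial state, Gaussian sensor noise, and independent disturbances with arbitrary, possibly time-varying, laws. We find the worst loss, over costs, laws and noise levels, caused by an error $\delta$ in the disturbance laws. It stays bounded away from zero unless the first nonzero Markov parameter is injective. In the injective case it equals $\delta^{\alpha+o(1)}$, where
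$$\alpha=\min\{1,\ \log(1/\beta)/\log(pz)\}.$$
Here $\beta$ is the discount factor, and $p$ and $z$ are the largest moduli of the poles and of the zeros, each replaced by one if smaller. Optimizing the incorrect model attains this exponent, and no other design improves on it. If in addition $p=1$ and the disturbances are i.i.d. in $\mathbb R^k$, $k\ge2$, with bounded fourth moment, the minimax loss from $N$ disturbance samples is $N^{-\alpha/k+o(1)}$.

## 1. Introduction

### 1.1. Preliminaries

This paper asks how the robustness of optimal partially observed control depends on the accuracy of the sensor.

Let the state $X_t$ take values in $\mathbb R^n$, equipped with a norm $|\cdot|$, and let the action set $\mathbb U$ be a compact metric space. The controller observes
$$Y_t=h(X_t)+\sigma V_t\in\mathbb R^m ,\tag{1.1}$$
where $\sigma>0$ is the noise level and $\{V_t\}$ is i.i.d., each $V_t$ being independent of $X_t$ and of the past. A *model* $M=(P,\{\mathcal T_t\})$ consists of the law $P$ of $X_0$ and Borel transition kernels $\mathcal T_t(dx_{t+1}|x_t,u_t)$. A *policy* $\gamma$ is a sequence of Borel maps $U_t=\gamma_t(Y_{[0,t]})$.

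Throughout, the costs $c_t:\mathbb R^n\times\mathbb U\to[0,1]$ are continuous, and $1$-Lipschitz in the state. For $\beta\in(0,1)$ put
$$J(M,\gamma)=E^{M,\gamma}\sum_{t\ge0}\beta^tc_t(X_t,U_t),\qquad J^*(M)=\inf_\gamma J(M,\gamma).$$

Kara and Yüksel [12] posed three problems for such systems: continuity, robustness and empirical consistency. We ask for their rates, uniformly in $\sigma$.

**Problem P1: Continuity.** If $M$ and $M'$ are within $\delta$ in a weak metric, how large can $|J^*(M)-J^*(M')|$ be?

**Problem P2: Robustness.** How much is lost when an optimal policy for $M'$ is applied to $M$? Can a more cautious design lose less?

**Problem P3: Learning.** How small can the loss be made when the disturbance law is known only through $N$ samples?

### 1.2. Literature Review

In [12], continuity and robustness under continuous weak convergence of kernels are proved for channels that are continuous in total variation. A different argument there treats the perfect channel. The same paper gives rates for errors in total variation, a metric in which empirical and quantized models generally do not converge.

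Rates in weak metrics are available for fully observed systems [15, 21]. For partially observed systems they are given in [11] for incorrect priors, and by Demirci, Kara and Yüksel [4] for incorrect kernels. These bounds multiply the Wasserstein error by a Lipschitz constant of the channel, which is of order $1/\sigma$ for (1.1). They therefore become vacuous as the sensor improves, although the fully observed problem is itself robust. Reference [3] compares this notion of robustness with distributionally robust optimization.

Zeros have a classical role in linear-quadratic theory. They govern the accuracy of filters with vanishing sensor noise [13] and the recovery of stability margins [5, 6]. Related limitations for learned controllers are studied in [14, 20]. Our question concerns a different perturbation, namely an error in the disturbance distribution, with general costs and arbitrary nonlinear policies.

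Several earlier ideas enter the proofs. We compare the optimal policy with a state feedback law evaluated at an estimate, as in [2]. We then use an exponential change of measure in the spirit of the weighted Pinsker inequalities [1]. The estimator for linear systems is the unknown-input observer; see Hautus [9]. The lower bounds exploit the fact that a discrete variable can be decoded where a nearby continuous one cannot. This fact underlies Witsenhausen's counterexample [18] and the discontinuity examples of Wu and Verdú [19], and it appears for moving averages in [16].

### 1.3. Distances between Models and an Example

For probability measures $\mu,\nu$ let
$$\rho(\mu,\nu)=\inf E\,(1\wedge|\xi-\xi'|),\qquad \mathcal W_2(\mu,\nu)=\inf\,(E|\xi-\xi'|^2)^{1/2},$$
where the infima are over couplings $\xi\sim\mu$, $\xi'\sim\nu$. The metric $\rho$ metrizes weak convergence and is bounded by every Wasserstein distance. For two models, $\rho(M,M')$ is the larger of $\rho(P,P')$ and $\sup_{t,x,u}\rho(\mathcal T_t(\cdot|x,u),\mathcal T'_t(\cdot|x,u))$. We define $\mathcal W_2(M,M')$ in the same way.

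**Example 1.1.** Let $X_0=0$ and $X_t=(W_{t-1},W_{t-2})$, with scalar i.i.d. disturbances $W_0,W_1,\dots$. Compare the sensors
$$Y_t=2W_{t-1}-W_{t-2}+\sigma V_t\qquad\text{and}\qquad Y_t=W_{t-1}-2W_{t-2}+\sigma V_t .$$
The two systems have the same dynamics, the same gain at every frequency and the same channel Lipschitz constant. Take $\beta=0.9$. By Theorem 3.1, the worst loss from an error $\delta$ in the law of $W_t$ is $\delta^{1+o(1)}$ for the first sensor and $\delta^{0.152\ldots+o(1)}$ for the second.

### 1.4. Summary of Results and Contributions

We use two assumptions, with a common constant $K\ge1$.

**Assumption 1.1.** The map $h$ is $K$-Lipschitz. The noise satisfies $E\exp(|V_t|^2/K^2)\le2$ and has a positive density $g$ with
$$\log\frac{g(v)}{g(v+e)}\le K(1+|v|)|e|+K|e|^2\qquad\text{for all }v,e\in\mathbb R^m.$$

Gaussian noise has these properties.

**Assumption 1.2** ($(p,z)$-regularity, where $p,z>1$).

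- (a) Each $\mathcal T_t$ is weakly continuous in $(x,u)$, and $\mathcal W_2(\mathcal T_t(\cdot|x,u),\mathcal T_t(\cdot|x',u))\le p|x-x'|$.
- (b) There are Borel functions $\hat X_t$ of $(Y_{[0,t]},U_{[0,t-1]})$ such that, almost surely under every policy,
$$|X_t-\hat X_t|\le K\sigma\sum_{j=0}^tz^{t-j}|V_j| .$$

If $h$ is bi-Lipschitz, then (b) holds for every $z>1$ and a suitable $K$: let $h(\hat X_t)$ be a point of $h(\mathbb R^n)$ nearest to $Y_t$. Condition (b) also allows hidden components. Suppose $X=(\xi,\chi)$, only $\xi$ is measured, $\chi_0$ is known, and $\chi_{t+1}=f(\xi_t,\chi_t,U_t)$ with $f$ Lipschitz in $\xi$ and $z$-Lipschitz in $\chi$. Then (b) follows by running this recursion with $Y_t$ in place of $\xi_t$.

Under Assumptions 1.1 and 1.2(a) an optimal policy exists. Indeed, after appending time to the state, the transition kernel is weakly continuous, the channel is continuous in total variation, and the cost is bounded and continuous with $\mathbb U$ compact, so [7] applies.

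Our results are as follows.

- For regular nonlinear models, continuity and robustness hold with bounds independent of $\sigma$. The bounds are Lipschitz in $\mathcal W_2$ when $\beta pz<1$ (Theorem 2.1).
- For minimal linear systems with known initial state, Gaussian sensor noise and independent disturbances, we find the exact worst-case exponent in P1 and P2. Optimizing the incorrect model attains the best exponent of any design (Theorem 3.1).
- For such systems with no pole outside the closed unit disc and with i.i.d. disturbances of dimension at least two and bounded fourth moment, we find the minimax exponent in P3 (Theorem 4.1).

## 2. Continuity and Robustness Uniformly in the Noise Level (Nonlinear Case)

### 2.1. A sufficient condition

Define
$$\Psi(\varepsilon)=\sum_{i\ge0}(i+1)^2\beta^i\min\{1,(pz)^i\varepsilon\},\qquad \alpha=\min\Big\{1,\frac{\log(1/\beta)}{\log(pz)}\Big\}.\tag{2.1}$$
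If $\beta pz<1$, then $\Psi(\varepsilon)=O(\varepsilon)$. In general, $\min\{1,x\}\le x^a$ gives $\Psi(\varepsilon)=O(\varepsilon^a)$ for every $a\in(0,\alpha)$. In this section the constants implied by $\lesssim$ depend only on $\beta,p,z,K$.

**Theorem 2.1.** *Let Assumption 1.1 hold. Let $M'$ be $(p,z)$-regular, let $\gamma'$ be any optimal policy for $M'$, and let $M$ be any model. With $\delta=\rho(M,M')$, put*
$$\varepsilon=\min\big\{\mathcal W_2(M,M'),\ \delta\sqrt{\log(e/\delta)}\big\}.$$
*Then, for every $\sigma>0$,*
$$J(M,\gamma')-J^*(M')\lesssim\Psi(\varepsilon).\tag{2.2}$$
*If $M$ is also $(p,z)$-regular, then*
$$|J^*(M)-J^*(M')|\lesssim\Psi(\varepsilon),\qquad J(M,\gamma')-J^*(M)\lesssim\Psi(\varepsilon).\tag{2.3}$$

For bi-Lipschitz $h$, the bounds are Lipschitz in $\mathcal W_2$ as soon as $\beta p<1$. This is the form of the condition used for fully observed systems in [21].

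The idea of the proof is a cancellation. A model error $\delta$ changes the law of the observations by about $\delta/\sigma$. An optimal policy, however, loses only about $\sigma$ relative to a controller that sees the state. We arrange for the change of law to act on this loss alone, so that $\sigma$ cancels.

Let $v_t$ be the value functions of the *fully observed* problem for $M'$, and let
$$a_t(x,u)=c_t(x,u)+\beta\int v_{t+1}\,d\mathcal T'_t(\cdot|x,u)-v_t(x).$$
By standard dynamic programming [10], $a_t$ is bounded, continuous and nonnegative, and $a_t(x,f_t(x))=0$ for some Borel map $f_t$. Put
$$q(d)=\sum_{j\ge0}\beta^j\min\{1,p^jd\}.$$
This function is concave and satisfies $q(d)=(1\wedge d)+\beta q(pd)$. By Assumption 1.2(a) and Jensen's inequality, value iteration preserves the modulus of continuity $q$. Hence
$$|a_t(x,u)-a_t(x',u)|\le2q(|x-x'|).\tag{2.4}$$
Whenever a process $X_t$ starts from $P'$ and moves by the kernels $\mathcal T'_t$, telescoping gives
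$$E\sum_t\beta^tc_t(X_t,U_t)=\int v_0\,dP'+\sum_t\beta^tE\,a_t(X_t,U_t).\tag{2.5}$$
Finally, let $\kappa=Kz/(z-1)$ and
$$\Omega_t(d)=\sum_{s\ge t}\beta^{s-t}q(K\kappa z^sd).$$
Each $\Omega_t$ is concave and nondecreasing, and $\Omega_t(0)=0$.

**Lemma 2.2.** *Under $(M',\gamma')$ there are nonnegative Borel functions $R_t$ of $(X_{[0,t]},Y_{[0,t]})$ such that $E\,e^{R_t^2}\le4$ and $a_t(X_t,U_t)\le6\,\Omega_t(\sigma R_t)$ almost surely.*

*Proof.* Let
$$\zeta_t=\sum_{j\le t}z^{-j}|V_j|,\qquad\zeta=\lim_t\zeta_t,\qquad\hat\zeta_t=E[\zeta\,|\,Y_{[0,t]}],\qquad R_t=\max\{\zeta_t,\hat\zeta_t\}/\kappa .$$
Since $\zeta/\kappa$ is a convex combination of the variables $|V_j|/K$, we have $E\exp(\zeta^2/\kappa^2)\le2$. Conditional Jensen then gives $Ee^{R_t^2}\le4$.

Fix an event $B$ determined by $Y_{[0,t]}$. Modify $\gamma'$ on $B$ by using $f_s(\hat X_s)$ at all times $s\ge t$. By (2.4) and Assumption 1.2(b), the modified policy has $a_s(X_s,U_s)\le2q(K\sigma z^s\zeta)$ on $B$. The modification leaves the joint law of $(Y_{[0,t]},\zeta)$ unchanged. Optimality of $\gamma'$, (2.5) and $a_s\ge0$ therefore give
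$$E[a_t(X_t,U_t)1_B]\le2\sum_{s\ge t}\beta^{s-t}E[q(K\sigma z^s\zeta)1_B].$$
As $B$ is arbitrary and $q$ is concave, $E[a_t(X_t,U_t)|Y_{[0,t]}]\le2\Omega_t(\sigma R_t)$. Now $a_t(\hat X_t,U_t)$ is a function of $Y_{[0,t]}$, so two applications of (2.4) yield
$$a_t(X_t,U_t)\le E[a_t(X_t,U_t)|Y_{[0,t]}]+2q(K\sigma z^t\hat\zeta_t)+2q(K\sigma z^t\zeta_t)\le6\Omega_t(\sigma R_t).\qquad\square$$

*Proof of Theorem 2.1.* Applying (2.2) in both directions gives (2.3). It suffices to prove (2.2) separately for the two candidates for $\varepsilon$, which we call the $\rho$ case and the $\mathcal W_2$ case. We may assume $\delta>0$.

*Step 1: coupling.* Run two states $X_t,X'_t$ with the common action $U_t=\gamma'_t(Y_{[0,t]})$. Couple $P$ with $P'$, and $\mathcal T_t(\cdot|x,u)$ with $\mathcal T'_t(\cdot|x',u)$, optimally for the metric in question. These couplings can be chosen measurably [17, Corollary 5.22].

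Let $\mathbb P$ be the resulting law when the sensor reads $X_t$, and $\mathbb P'$ the law when it reads $X'_t$. Write $\mathbb E,\mathbb E'$ for the expectations. Then $(X,Y,U)$ is the closed loop of $M$ under $\mathbb P$, and $(X',Y,U)$ is the closed loop of $M'$ under $\mathbb P'$.

Let $d_t=|X_t-X'_t|$. In the $\rho$ case, the triangle inequality and Assumption 1.2(a) give $\mathbb E(1\wedge d_{t+1})\le\delta+p\,\mathbb E(1\wedge d_t)$. In the $\mathcal W_2$ case the analogous recursion holds for $L^2(\mathbb P)$ norms. Thus, respectively,
$$\mathbb E(1\wedge d_t)\lesssim p^t\delta\qquad\text{or}\qquad(\mathbb E\,d_t^2)^{1/2}\lesssim p^t\,\mathcal W_2(M,M').\tag{2.6}$$
The identity (2.5) applies to $X'$ under both laws. With $A_t=a_t(X'_t,U_t)$ we obtain
$$J(M,\gamma')-J^*(M')\le\sum_t\beta^t\,\mathbb E(1\wedge d_t)+\sum_t\beta^t(\mathbb EA_t-\mathbb E'A_t).\tag{2.7}$$
The first sum is $\lesssim\Psi(\varepsilon)$.

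*Step 2: the likelihood ratio.* Put $V_s=(Y_s-h(X_s))/\sigma$ and $e_s=(h(X_s)-h(X'_s))/\sigma$. On the variables up to time $t$, the laws $\mathbb P$ and $\mathbb P'$ are equivalent, with
$$L_t=\frac{d\mathbb P}{d\mathbb P'}=\prod_{s\le t}\frac{g(V_s)}{g(V_s+e_s)} .$$
Let $\ell_t=\log^+L_t$ and $\phi(x)=\min\{x,\sqrt x\}$. The function $\phi$ is increasing and subadditive, so Assumption 1.1 gives
$$\sigma\phi(\ell_t)\le S_t:=2K^2\sum_{s\le t}(1+|V_s|)\,d_s .\tag{2.8}$$

*Step 3: cancellation of $\sigma$.* Evaluate $R_t$ from Lemma 2.2 at $(X'_{[0,t]},Y_{[0,t]})$. The bound $A_t\le6\Omega_t(\sigma R_t)$ holds $\mathbb P'$-almost surely, and hence $\mathbb P$-almost surely. Let $\Lambda_t=(R_t^2-\ell_t)^+$. Then
$$\mathbb E\,e^{\Lambda_t}\le1+\mathbb E[e^{R_t^2}/L_t]=1+\mathbb E'e^{R_t^2}\le5.\tag{2.9}$$
Since $R_t\le\sqrt{\ell_t}+\sqrt{\Lambda_t}$, (2.8) gives
$$\sigma R_t(1\wedge\ell_t)\le\sigma\phi(\ell_t)(1+\sqrt{\Lambda_t})\le Z_t:=S_t(1+\sqrt{\Lambda_t}).$$
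We have $A_t\ge0$ and $1-1/L_t\le1\wedge\ell_t$. Concavity gives $\lambda\Omega_t(d)\le\Omega_t(\lambda d)$ for $\lambda\in[0,1]$. Therefore
$$\mathbb EA_t-\mathbb E'A_t=\mathbb E[A_t(1-1/L_t)]\le6\,\mathbb E[\Omega_t(\sigma R_t)(1\wedge\ell_t)]\le6\,\mathbb E\,\Omega_t(Z_t).\tag{2.10}$$

*Step 4: summation.* We claim that $\mathbb E(1\wedge Z_t)\lesssim p^t\varepsilon$. Under $\mathbb P$, the variable $V_s$ has density $g$ and is independent of $d_s$. In the $\mathcal W_2$ case the claim follows from Cauchy–Schwarz, (2.6) and (2.9). In the $\rho$ case, (2.9) gives $\mathbb P(\Lambda_t>\log(1/\delta))\le5\delta$, so
$$\mathbb E(1\wedge Z_t)\le5\delta+\big(1+\sqrt{\log(1/\delta)}\big)\,2K^2\sum_{s\le t}\mathbb E(1+|V_s|)\,\mathbb E(1\wedge d_s)\lesssim p^t\varepsilon .$$
For $\lambda\ge1$ we have $\mathbb E(1\wedge\lambda Z_t)\le\min\{1,\lambda\,\mathbb E(1\wedge Z_t)\}$. Hence
$$\sum_t\beta^t\,\mathbb E\,\Omega_t(Z_t)\lesssim\sum_{t\ge0}\sum_{s\ge t}\sum_{j\ge0}\beta^{s+j}\min\{1,p^{t+j}z^s\varepsilon\}\le\Psi(\varepsilon),$$
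where the last step groups the terms by $i=s+j$. Together with (2.7) and (2.10), this proves (2.2). $\square$

### 2.2. Absence of Lipschitz continuity in the weak metric

The logarithm in Theorem 2.1 cannot be removed.

**Example 2.1.** Let $Y_0=X_0+\sigma V$ with $V$ a standard Gaussian on $\mathbb R$. Take $\mathbb U=[0,1]$, $c_0(x,u)=1\wedge|x-u|$, and let all later states and costs be zero. Let $X_0=x\in(0,1]$ with probability $\eta$ and $X_0=0$ otherwise, and choose $\sigma^{-2}=2\log((1-\eta)/\eta)$.

The optimal action is $x$ if $Y_0>y_x:=(x+1/x)/2$, and $0$ otherwise. Its cost is
$$x\big[(1-\eta)\Pr(V>y_x/\sigma)+\eta\Pr(V\le(y_x-x)/\sigma)\big].$$
The first term is $o(\eta)$ as $\eta\to0$, because $y_x\ge1$. The optimal costs for $x=1$ and $x=1-\sigma$ therefore differ by $\eta(\Pr(0<V\le1)+o(1))$. The two priors are at distance $\delta=\eta\sigma$, so the difference is of order $\delta\sqrt{\log(1/\delta)}$. $\diamond$

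## 3. Exact Rates of Continuity and Robustness (Linear Case)

### 3.1. The exponent

Consider, with Euclidean norms,
$$X_{t+1}=AX_t+b(U_t)+GW_t,\qquad X_0=0,\qquad Y_t=CX_t+\sigma V_t .\tag{3.1}$$
The $V_t$ are standard Gaussian and the $W_t\in\mathbb R^k$ are independent. We assume that the realization is minimal: $G$ is injective, $(A,G)$ is controllable and $(C,A)$ is observable.

Let $r$ be the least $j\ge0$ with $CA^jG\ne0$, and let
$$D=CA^rG$$
be the first nonzero Markov parameter. A *pole* is an eigenvalue of $A$. A *zero* is a number $\lambda\in\mathbb C$ such that
$$Ax+Gw=\lambda x,\qquad Cx=0\tag{3.2}$$
for some complex $(x,w)\ne0$. From now on,
$$p=\max\{1,|\lambda|:\lambda\text{ a pole}\},\qquad z=\max\{1,|\lambda|:\lambda\text{ a zero}\}.$$
We use $z$ only when $D$ is injective, in which case there are finitely many zeros. Define $\alpha$ by (2.1), with $\alpha=1$ if $pz=1$.

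An *instance* is a choice of $\mathbb U$, a continuous $b$, a time-invariant cost $c$ as in Section 1.1, and $\sigma>0$. A model is now a sequence $\mu=(\mu_t)$ of disturbance laws, and $\rho(\mu,\nu)=\sup_t\rho(\mu_t,\nu_t)$. Let
$$\omega_1(\delta)=\sup|J^*(\mu)-J^*(\nu)|,\qquad\omega_2(\delta)=\sup\,[J(\nu,\gamma_\mu)-J^*(\nu)],$$
where the suprema run over all instances, all pairs with $\rho(\mu,\nu)\le\delta$, and all optimal policies $\gamma_\mu$ for $\mu$. The loss of the best design that knows the instance, $\mu$ and $\delta$ is
$$\omega_3(\delta)=\sup_{\text{instance},\,\mu}\ \inf_\gamma\ \sup_{\nu:\,\rho(\mu,\nu)\le\delta}[J(\nu,\gamma)-J^*(\nu)]\le\omega_2(\delta).$$
Implied constants and $o(1)$ terms now depend on $A,G,C,\beta$.

**Theorem 3.1.** *For the minimal system (3.1) and $i=1,2,3$, the following hold.*

- *(i) If $D$ is not injective, then $\inf_{\delta>0}\omega_i(\delta)>0$.*
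- *(ii) If $D$ is injective, then $\omega_i(\delta)=\delta^{\alpha+o(1)}$ as $\delta\to0$.*

*Both statements remain true with $\mathcal W_2$ in place of $\rho$. For $\mathcal W_2$, in case (ii) with $\beta pz<1$, each $\omega_i(\delta)$ has exact order $\delta$. Statement (i), and statement (ii) when $p=1$, also hold if only i.i.d. models are admitted.*

Thus the exponent is one for every discount factor exactly when $D$ is injective and no pole or zero lies outside the closed unit disc. The theorem also shows that the exponent in Theorem 2.1 cannot be improved for any pair $(p,z)$.

The proof occupies the rest of this section. In all lower bounds, each disturbance is moved by at most $\delta$ almost surely, so they apply to both metrics.

### 3.2. The upper bound

Let $D$ be injective. We first remove the delay $r$. Set $W_s=0$ for $s<0$ and $\bar X_t=X_t-\sum_{j<r}A^jGW_{t-1-j}$. Then
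$$\bar X_{t+1}=A\bar X_t+b(U_t)+A^rG\,W_{t-r},\qquad Y_t=C\bar X_t+\sigma V_t .\tag{3.3}$$
The difference $X_t-\bar X_t$ is independent of $(\bar X_t,U_t)$. So every policy has the same cost in (3.1) as in (3.3) with
$$c^\mu_t(x,u)=E^\mu\,c(x+X_t-\bar X_t,u).$$
These costs satisfy the conditions of Section 1.1, and $|c^\mu_t-c^\nu_t|\lesssim\rho(\mu,\nu)$.

In Appendix A.1 we show that, for any $p'>p$ and $z'>z$, the model (3.3) is $(p',z')$-regular in a suitable norm. The constant $K$ does not depend on the instance or on $\mu$. The distance between the kernels for $\mu$ and $\nu$ is at most a constant times the distance between $\mu$ and $\nu$.

Apply (2.2) with the costs $c^\mu_t$, and with $p',z'$ close to $p,z$. For every $a\in(0,\alpha)$ this gives
$$J(\nu,\gamma_\mu)-J^*(\mu)=O(\delta^a),\tag{3.4}$$
uniformly over instances and models. For $\mathcal W_2$ and $\beta pz<1$ the bound is $O(\delta)$. Exchanging $\mu$ and $\nu$ yields the upper bounds on $\omega_1$ and $\omega_2$, and hence on $\omega_3$.

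### 3.3. Tools for the lower bounds

All lower bounds use $b=0$. Actions then affect neither states nor observations, so the stages can be optimized separately. For any $t$ and any action $\tilde U$ computed from $\nu$ and $Y_{[0,t]}$,
$$J(\nu,\gamma)-J^*(\nu)\ge\beta^t\,E^\nu[c(X_t,U_t)-c(X_t,\tilde U)].\tag{3.5}$$

Fix $t>r$ and put $\tau=t-r$. Only $W=(W_0,\dots,W_{\tau-1})$ influences $Y_{[0,t]}$. Define
$$(HW)_i=\sum_{j\le i}CA^{r+i-j}GW_j\quad(0\le i<\tau),\qquad\Phi W=\sum_{j<\tau}A^{t-1-j}GW_j .$$
Then $(Y_{r+1},\dots,Y_t)=HW+\sigma V$ with $V$ standard Gaussian, and $Y_0,\dots,Y_r$ are pure noise. The difference $X_t-\Phi W$ depends only on $W_\tau,\dots,W_{t-1}$. We write $H_j,\Phi_j$ for the block columns.

Given $\Delta\in\mathbb R^{k\tau}$ with $\Phi\Delta\ne0$, we take $\mathbb U=[0,2\pi]$ and
$$\theta=\frac{\pi\,\Phi\Delta}{|\Phi\Delta|^2},\qquad c(x,u)=\frac{1-\cos(\langle\theta,x\rangle-u)}{2+|\theta|}.\tag{3.6}$$
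Below, $d_{TV}$ denotes the largest difference between the probabilities that two laws assign to an event.

**Lemma 3.2.** *If $U$ is a function of $HW+\sigma V$ and of variables independent of $(W,V)$, then*
$$\big|E\,e^{i(\langle\theta,\Phi W\rangle-U)}\big|\le d_{TV}(W,W+\Delta)+|H\Delta|/\sigma .$$

*Proof.* Let $Y=HW+\sigma V$. Replacing $(W,Y)$ by $(W+\Delta,Y)$ changes the sign of the integrand. So the left side is at most the $d_{TV}$ distance between these two pairs. Since $Y=H(W+\Delta)+\sigma(V-H\Delta/\sigma)$, that distance is at most $d_{TV}(W,W+\Delta)+d_{TV}(V,V-H\Delta/\sigma)$. The last term is at most $|H\Delta|/\sigma$. $\square$

A zero outside the unit disc provides a direction that moves the state much more than the output. The next lemma is proved in Appendix A.2.

**Lemma 3.3.** *Let $D$ be injective and $z>1$. For all large $t$ there is $\Delta^0\in\mathbb R^{k\tau}$ with*
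$$|H\Delta^0|\le\tfrac18,\qquad|\Delta^0|\le\tfrac18z^t,\qquad|\Phi\Delta^0|\gtrsim t^{-2}z^t,\qquad|\Delta^0_j|\gtrsim j^{-2}z^j\quad(n\le j<\tau).$$

### 3.4. Lower bounds with i.i.d. disturbances

Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^k$. For $\eta\in(0,1]$, partition $\mathbb R^k$ into the cubes $Q$ of the grid $\eta\mathbb Z^k$. Draw independent points $\xi_Q\sim\mathcal N(\cdot\,|\,Q)$ and set
$$\mu=\tfrac1{8t}\delta_0+\big(1-\tfrac1{8t}\big)\mathcal N,\qquad\nu=\tfrac1{8t}\delta_0+\big(1-\tfrac1{8t}\big)\sum_Q\mathcal N(Q)\,\delta_{\xi_Q}.\tag{3.7}$$
We use these as i.i.d. models. Every realization of $\nu$ is obtained from $\mu$ by moving mass a distance of at most $\sqrt k\,\eta$.

With Section 4 in view, we allow the policy to depend on $N\ge0$ training samples. Given $\nu$, these are i.i.d. with law $\nu$ and independent of the system. Probabilities in this subsection include the draw of $\nu$.

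**Lemma 3.4.** *Suppose that $|\Delta|\le1/8$, $|H\Delta|\le\sigma/8$, $\Phi\Delta\ne0$ and*
$$t(N+t)\eta^k\le(8t)^{-r}/32.\tag{3.8}$$
*Suppose also that some function $\hat W$ of $(\nu,Y_{[0,t]})$ satisfies*
$$\Pr(\hat W\ne W)\le(8t)^{-r}/16.\tag{3.9}$$
*Then, for the cost (3.6), every policy $\gamma$ chosen measurably from the training samples satisfies*
$$E[J(\nu,\gamma)-J^*(\nu)]\gtrsim\beta^tt^{-r}\min\{1,|\Phi\Delta|\}.$$

*Proof.* Label each of $W_0,\dots,W_{t-1}$ and each training sample by its cube, or by $0$ if it equals $0$. The labels are i.i.d. and independent of $\nu$. Whenever some $W_j$ shares its cube with another of these variables, replace it by a fresh draw from $\mathcal N(\cdot|Q)$. The resulting disturbances are i.i.d. with law $\mu$ and independent of the training samples. A replacement occurs with probability at most $t(N+t)\eta^k$.

The characteristic function of $\mu$ is real and at least $1/(8t)$. Hence
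$$\chi:=E^\mu e^{i\langle\theta,X_t-\Phi W\rangle}\ge(8t)^{-r}.$$
Under $\mu$ we have $d_{TV}(W,W+\Delta)\le\tau/(8t)+|\Delta|\le1/4$, and $X_t-\Phi W$ is independent of $(W,U_t)$. Lemma 3.2 and (3.8) therefore give
$$E\cos(\langle\theta,X_t\rangle-U_t)\le\tfrac38\chi+\tfrac1{16}\chi .$$
For $\tilde U=\langle\theta,\Phi\hat W\rangle\bmod2\pi$, the bounds (3.8) and (3.9) give
$$E\cos(\langle\theta,X_t\rangle-\tilde U)\ge\chi-\tfrac1{16}\chi-\tfrac18\chi .$$
The difference is at least $3\chi/8$, and (3.5) completes the proof. $\square$

**Proposition 3.5.** *In each of the following cases, $t$ and an instance can be chosen so that every policy based on $N$ training samples obeys the stated bound.*

- *(a) If $D$ is not injective and $(N+1)\eta^k$ is sufficiently small, then $E[J(\nu,\gamma)-J^*(\nu)]\gtrsim1$.*
- *(b) If $D$ is injective, $p=1$ and $(N+1)\eta^k\log^{r+3}(1/\eta)\le1$, then $E[J(\nu,\gamma)-J^*(\nu)]\ge\eta^{\alpha+o(1)}$ as $\eta\to0$.*

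*Proof.* (a) Take $t=r+1$, so that $H=D$ and $\Phi=A^rG$. Choose $\Delta\in\ker D$ of length $1/8$. If $\Phi\Delta$ were zero, then $CA^jG\Delta$ would vanish for all $j$, contrary to observability and the injectivity of $G$.

Since $D\ne0$, the variables $D\xi_Q$ are independent and have no atoms. Almost surely, then, $D$ is one-to-one on the atoms of $\nu$. Fix finitely many cubes carrying nearly all of $\mathcal N$. Among $0$ and the atoms in these cubes, let $\hat W$ be one whose image under $D$ is nearest to $Y_t$. By dominated convergence, (3.9) holds for small $\sigma$, and Lemma 3.4 applies.

(b) In Appendix A.3 we construct $\hat W$ with
$$\Pr(\hat W\ne W)\lesssim t\sigma/\eta .\tag{3.10}$$
So (3.9) holds when $\sigma$ is a small constant multiple of $\eta t^{-r-1}$.

If $\alpha=1$, take $t=r+1$ and any $\Delta$ of length $\sigma/(8+8\|D\|)$. Then $|\Phi\Delta|\ge|D\Delta|/\|C\|\gtrsim\eta$, and Lemma 3.4 gives a loss $\gtrsim\eta$.

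If $\alpha<1$, then $z>1$. Take $t=\lfloor\log(1/\eta)/\log z\rfloor$ and $\Delta=\sigma\Delta^0$, with $\Delta^0$ from Lemma 3.3. Then $|\Delta|\le1/8$ and $|\Phi\Delta|\gtrsim t^{-r-3}$. Lemma 3.4 gives a loss $\gtrsim\beta^tt^{-2r-3}=\eta^{\alpha+o(1)}$.

In both cases (3.8) holds for small $\eta$. $\square$

Taking $N=0$ and $\eta\le\delta/\sqrt k$, with equality in case (b), proves the i.i.d. lower bounds on $\omega_3$ and $\omega_2$.

For $\omega_1$, apply the replacement argument of Lemma 3.4 at each stage $s$. It gives
$$|J(\mu,\gamma_\mu)-EJ(\nu,\gamma_\mu)|\le\sum_s\beta^ss^2\eta^k\lesssim\eta^k .$$
Thus $J^*(\mu)-EJ^*(\nu)$ obeys the bound of Proposition 3.5 in case (a), and in case (b) when $\alpha<1$. When $\alpha=1$, compare the laws $\delta_0$ and $\delta_w$, where $|w|=\delta$, under the cost $1\wedge|x|$. This gives $\omega_1(\delta)\gtrsim\delta$.

We have now proved Theorem 3.1(i), and Theorem 3.1(ii) for $p=1$.

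### 3.5. Lower bounds with unstable poles

Let $D$ be injective. We construct random models $\nu^\varphi$ whose mixture $\bar\nu$ again has independent disturbances, and which lie within $\delta$ of $\bar\nu$. Since $J(\bar\nu,\gamma)=E_\varphi J(\nu^\varphi,\gamma)$,
$$\min\{\omega_1(\delta),\omega_3(\delta)\}\ge J^*(\bar\nu)-E_\varphi J^*(\nu^\varphi)=\inf_\gamma E_\varphi[J(\nu^\varphi,\gamma)-J^*(\nu^\varphi)].\tag{3.11}$$
By controllability, no left eigenvector of $A$ annihilates $G$. Hence
$$\|A^jG\|\gtrsim p^j\qquad\text{if }p>1.\tag{3.12}$$

**The case $\alpha=1$ or $z=1$.** Let $\varphi$ be uniform on $\{0,1\}$. Under $\nu^\varphi$, let $W_0=\varphi w$ with $|w|=\delta$, and let all later disturbances vanish. Take $\mathbb U=\{0,A^{t-1}Gw\}$ and $c(x,u)=1\wedge|x-u|$. Choose $\sigma$ so large that the two laws of $Y_{[0,t]}$ are within $1/2$ in $d_{TV}$.

Every policy then errs at stage $t$ with probability at least $1/4$, while a controller that knows $\varphi$ pays nothing at that stage. By (3.5), for a suitable $w$ the right side of (3.11) is at least
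$$\tfrac14\beta^t\min\{1,\delta\|A^{t-1}G\|\}.$$
With $t=1$ this is $\gtrsim\delta$, which settles the case $\alpha=1$. If $z=1$ and $\alpha<1$, take $t=\lceil\log(1/\delta)/\log p\rceil$ and use (3.12) to obtain a bound $\gtrsim\delta^\alpha$.

**The case $\alpha<1$ and $z>1$.** Here the two effects multiply. The zero hides a nearly macroscopic displacement of $X_t$ beneath sensor noise of size about $z^{-t}$. The pole amplifies a perturbation of size about $(pz)^{-t}$ until it rises above that noise. We arrange for this perturbation to disclose the hidden displacement.

Let $t$ be large, $t_0=\lceil\sqrt t\rceil$, $\sigma=z^{-t}/t$ and $\Delta=\sigma\Delta^0$. Use the cost (3.6). By Lemma 3.3, $|\theta|\lesssim t^3$.

*Step 1: a linear statistic.* We find $\xi=(\xi_0,\dots,\xi_{\tau-1})\in\mathbb R^{m\tau}$ with $|\xi|\le1/\sigma$ such that the vectors $\psi_j=\Phi_j^\top\theta-H_j^\top\xi$ satisfy
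$$\langle\psi_j,\Delta_j\rangle\in2\pi\mathbb Z\quad(t_0\le j<\tau),\qquad|\psi_j|\gtrsim t^{-1}p^{-t_0}(pz)^t\quad(j<t_0).\tag{3.13}$$

For $j<t_0$ we have $\|H_j\|\gtrsim p^{t-j}$. If $p=1$, this holds because $H_j$ contains the block $D$. If $p>1$, its last $n$ blocks form the observability matrix times $A^{t-j-n}G$, and (3.12) applies.

There is a unit vector $e$ with $|H_j^\top e|\gtrsim t^{-2}\|H_j\|$ for all $j<t_0$. Indeed, with positive probability a standard Gaussian vector has length at most $2\sqrt{m\tau}$ and has inner product at least $1/(4t)$ in absolute value with a leading left singular vector of each $H_j$. Normalize such a vector.

Start from $\xi=e/(2\sigma)$. For $j=\tau-1,\dots,t_0$ in this order, add to $\xi_j$ a multiple of $D\Delta_j$, of length at most $2\pi/|D\Delta_j|$, so that $\langle\psi_j,\Delta_j\rangle\in2\pi\mathbb Z$. The matrix $H$ is block lower triangular with diagonal $D$, so this step leaves $\psi_{j'}$ unchanged for $j'>j$.

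By Lemma 3.3, the total correction has length $\lesssim t^3z^{-t_0}/\sigma=o(t^{-2}/\sigma)$. Thus $|\xi|\le1/\sigma$, and for $j<t_0$,
$$|H_j^\top\xi|\gtrsim t^{-2}\|H_j\|/\sigma\gtrsim t^{-1}z^tp^{t-j},\qquad|\Phi_j^\top\theta|\lesssim t^{n+3}p^{t-j}.$$
This proves (3.13).

*Step 2: the models.* Let $I_j$ be i.i.d. and uniform on $\{1,\dots,8t\}$. For $\varphi\in[0,2\pi)^{t_0}$, define $\nu^\varphi$ by
$$W_j=\begin{cases}I_j\Delta_j+s_j\psi_j/|\psi_j|^2,&j<t_0,\\ I_j\Delta_j,&t_0\le j<\tau,\\0,&j\ge\tau,\end{cases}$$
where $s_j\in[0,2\pi)$ is determined by $\langle\psi_j,W_j\rangle\equiv\varphi_j\pmod{2\pi}$.

When $\varphi$ is uniform, the $s_j$ are i.i.d. uniform and independent of the $I_j$. So the mixture $\bar\nu$ has independent disturbances. Coupling through the $I_j$ and using (3.13), each $\nu^\varphi$ lies within
$$\delta_t:=\max_{j<t_0}2\pi/|\psi_j|\le(pz)^{-t+o(t)}$$
of $\bar\nu$.

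*Step 3: the loss.* Here $X_t=\Phi W$. Under $\bar\nu$, adding $\Delta$ to $W$ adds one to each $I_j$, so $d_{TV}(W,W+\Delta)\le1/8$. By Lemma 3.2, every policy has $E\cos(\langle\theta,X_t\rangle-U_t)\le1/4$.

Under $\nu^\varphi$, with $Y=HW+\sigma V$, (3.13) gives
$$\langle\theta,X_t\rangle-\langle\xi,Y\rangle=\sum_{j<\tau}\langle\psi_j,W_j\rangle-\sigma\langle\xi,V\rangle\equiv\sum_{j<t_0}\varphi_j-\sigma\langle\xi,V\rangle\pmod{2\pi}.$$
The action $\tilde U=\langle\xi,Y\rangle+\sum_j\varphi_j\bmod2\pi$ therefore achieves
$$E\cos(\langle\theta,X_t\rangle-\tilde U)=e^{-\sigma^2|\xi|^2/2}\ge e^{-1/2}>\tfrac12 .$$
By (3.5) and (3.11), $\omega_1(\delta)$ and $\omega_3(\delta)$ are $\gtrsim\beta^tt^{-3}$ whenever $\delta_t\le\delta$. This condition can be met with $t=(1+o(1))\log(1/\delta)/\log(pz)$, which gives the lower bound $\delta^{\alpha+o(1)}$. The proof of Theorem 3.1 is complete. $\square$

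## 4. Implications for Data-Driven Learning

Suppose the disturbances in (3.1) are i.i.d. with an unknown law $\nu$, and that the designer receives $N$ independent samples from $\nu$. In [12, Section 5], optimizing the empirical model is shown to be consistent for a fixed channel. We determine the rate that is achievable uniformly over noise levels.

Fix a constant $m_4\ge81k^2$ and define the minimax loss
$$\mathcal R_N=\sup_{\text{instance}}\ \inf_{\hat\gamma}\ \sup_{\nu:\,\int|w|^4d\nu\le m_4}E[J(\nu,\hat\gamma)-J^*(\nu)].$$
The infimum is over all measurable rules that turn the samples into a policy. A rule may use the instance, including $\sigma$.

**Theorem 4.1.** *For the minimal system (3.1), the following hold.*

- *(i) If $D$ is not injective, then $\inf_N\mathcal R_N>0$.*
- *(ii) If $D$ is injective, $p=1$ and $k\ge2$, then $\mathcal R_N=N^{-\alpha/k+o(1)}$. An optimal policy for the empirical disturbance law attains this rate.*

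*Proof.* Let $\nu_N$ be the empirical law. For $k\ge2$ and bounded fourth moments, [8, Theorem 1] bounds the expected Wasserstein-1 distance between $\nu_N$ and $\nu$ by a constant times $N^{-1/k}\log(1+N)$. The same bound therefore holds for $E\rho(\nu_N,\nu)$.

By (3.4), applied in both directions, every optimal policy for $\nu_N$ loses $O(\rho(\nu_N,\nu)^a)$ under $\nu$, for each $a\in(0,\alpha)$. Such a policy can be chosen measurably, because the belief kernel is jointly weakly continuous in the belief, the action and the samples [7]. Jensen's inequality now gives the upper bound in (ii).

For the lower bounds, every realization of $\nu$ in (3.7) has $L^4$ norm at most $(k(k+2))^{1/4}+\sqrt k\le3\sqrt k$, so it is admissible. Proposition 3.5(a), with $\eta$ small in terms of $N$, proves (i). Proposition 3.5(b), with $\eta=N^{-1/k}(\log N)^{-r-3}$, proves the lower bound in (ii). $\square$

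**Remark 4.1.** Under additional regularity, fully observed problems admit the parametric rate $N^{-1/2}$ [21, Theorem 4.4]. In the setting of Theorem 4.1(ii), a loss of $\epsilon$ at every noise level requires $\epsilon^{-k/\alpha+o(1)}$ samples. The dimension of the disturbance enters the exponent, and a zero of modulus $z>1/\beta$ multiplies it by $\log z/\log(1/\beta)$.

## 5. Conclusion

For regular nonlinear models, the factor $1/\sigma$ in existing robustness bounds can be removed, and the bounds remain Lipschitz in $\mathcal W_2$ when $\beta pz<1$. For the linear systems (3.1), the first nonzero Markov parameter decides whether robustness can hold uniformly in $\sigma$. When it does, the product $pz$ determines the exact exponent.

The exact rates are worst-case statements for discounted costs, bounded actions and a known initial state. For $p>1$ our lower bounds use time-varying disturbance laws, and we have not determined the i.i.d. exponent in that case. The minimax learning rate for $k=1$ or $p>1$ is also left open.

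## Appendix A. Technical Results

### A.1. Regularity of the model (3.3)

Choose a norm that dominates the Euclidean norm and in which $\|A\|\le p'$. The costs remain $1$-Lipschitz, and Assumption 1.2(a) follows by using the same disturbance at both states.

For Assumption 1.2(b), let $D^+$ be a left inverse of $D$, and put $L=A^rGD^+$ and $F=(I-LC)A$. Since $(I-LC)A^rG=0$,
$$\bar X_{t+1}=F\bar X_t+(I-LC)b(U_t)+LC\bar X_{t+1}.$$

Every nonzero unobservable eigenvalue $\lambda$ of $(C,F)$ is a zero. To see this, let $Fx=\lambda x$ and $Cx=0$ with $x\ne0$, and put $w=-D^+CAx$. Then $Ax+A^rGw=\lambda x$, and the nonzero pair
$$\Big(x+\sum_{j<r}\lambda^{r-1-j}A^jGw,\ \ \lambda^rw\Big)$$
satisfies (3.2).

By pole placement, there is therefore a matrix $L'$ such that $F-L'C$ has spectral radius at most $z$. Let $\hat X_0=0$ and
$$\hat X_{t+1}=F\hat X_t+(I-LC)b(U_t)+LY_{t+1}+L'(Y_t-C\hat X_t).$$
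Then
$$\hat X_{t+1}-\bar X_{t+1}=(F-L'C)(\hat X_t-\bar X_t)+\sigma LV_{t+1}+\sigma L'V_t .$$
This gives Assumption 1.2(b) with any $z'>z$. $\square$

### A.2. Proof of Lemma 3.3

Take $(\lambda,x,w)$ satisfying (3.2) with $|\lambda|=z$. Observability gives $w\ne0$. Iterating (3.2),
$$\lambda^{r+1}x=A^{r+1}x+\sum_{j\le r}\lambda^{r-j}A^jGw .$$
Applying $C$ gives $CA^{r+1}x=-Dw\ne0$, so $A^rx\ne0$.

For any real $y$, the set of $\varphi\in[0,2\pi)$ with $|\cos(\varphi+y)|\le\epsilon/j^2$ has measure $O(\epsilon/j^2)$. Apply this to one nonzero coordinate of $w$ and one of $A^rx$, and sum over $j$ with $\epsilon$ small. We obtain $\varphi$ such that, for all $j\ge1$,
$$|\mathrm{Re}(e^{i\varphi}\lambda^jw)|\gtrsim j^{-2}z^j,\qquad|\mathrm{Re}(e^{i\varphi}\lambda^jA^rx)|\gtrsim j^{-2}z^j .$$

Consider $x_{j+1}=Ax_j+G\Delta_j$ with $x_0=0$. By controllability, choose real $\Delta_0,\dots,\Delta_{n-1}$ so that $x_n=\mathrm{Re}(e^{i\varphi}\lambda^nx)$. For $j\ge n$ put $\Delta_j=\mathrm{Re}(e^{i\varphi}\lambda^jw)$. Then $x_j=\mathrm{Re}(e^{i\varphi}\lambda^jx)$ and $Cx_j=0$ for all $j\ge n$.

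For $\Delta=(\Delta_0,\dots,\Delta_{\tau-1})$, the vector $H\Delta=(Cx_{r+1},\dots,Cx_t)$ is bounded independently of $t$. Also $|\Delta|\lesssim z^t$ and $\Phi\Delta=A^rx_\tau$. A small constant multiple of $\Delta$ has the required properties. $\square$

### A.3. Proof of (3.10)

Decode in the order $j=0,\dots,\tau-1$. Let $\hat W_j$ be an atom of $\nu$ nearest to
$$D^+\Big(Y_{j+r+1}-\sum_{i<j}CA^{r+j-i}G\hat W_i\Big).$$
If the earlier decisions are correct, this point equals $W_j+\sigma D^+V_{j+r+1}$. A first error at step $j$ therefore requires a second atom within $2\sigma|D^+V_{j+r+1}|$ of $W_j$.

We claim that a second atom lies within distance $s$ of $W_j$ with probability $\lesssim s/\eta$. We may assume $s<\eta/2$.

- Conditionally on $W_j\ne0$, the variable $W_j$ has law $\mathcal N$. A second atom can be that close only if $W_j$ is within $s$ of a grid hyperplane, which has probability $\lesssim s/\eta$.
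- Conditionally on $W_j=0$, one of the $2^k$ points $\xi_Q$ in the adjacent cubes must be within $s$ of the origin. This has probability $\lesssim(s/\eta)^k$.

Since $V_{j+r+1}$ is independent of $(\nu,W_j)$, a first error occurs at step $j$ with probability $\lesssim\sigma/\eta$. Summing over $j$ proves (3.10). $\square$
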